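# Generating $F_\sigma$-Cones and the Limits of the Support Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll proved that a sublinear function on a Fréchet space has a continuous linear support, and that a convex function is lower semi-continuous once it is so on every line, provided the function has Borel majorants on two $\sigma$-pseudo-complete sets with absorbing difference. Convex $G_\delta$-sets are $\sigma$-pseudo-complete. We show that both theorems fail for $F_\sigma$-cones in every Fréchet space whose density has uncountable cofinality or is at least the continuum $\mathfrak c$. If $\mathfrak c<\aleph_\omega$, these are all the nonseparable Fréchet spaces. The example is polyhedral on every finite-dimensional subspace and has no linear support, continuous or not. We also show that, for scalar functions, both theorems hold for weakly $K$-analytic sets. Thus in $l^2(\omega_1)$ they are true for weak $F_\sigma$-sets and false for norm $F_\sigma$-sets.

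## Introduction

Let $E$ be a real locally convex Fréchet space and let $\varphi:E\to\mathbb R\cup\{\infty\}$ be convex, with domain $D(\varphi)=\{\varphi<\infty\}$. Suppose there are sets $C,D\subset D(\varphi)$ such that

$$C-D\text{ is absorbing, and }\varphi\text{ has a real-valued Borel majorant on each of }C,D.\tag{H}$$

Building on Saint Raymond [SR] and on his own paper [N₁], Noll [N, Theorems 3(ii) and 4] obtained the following results. The first is the scalar case of a theorem on operators.

(1) If $C,D$ are $\sigma$-pseudo-complete cones and $\varphi$ is sublinear, then there is a continuous linear $f\le\varphi$.

(2) If $C,D$ are $\sigma$-pseudo-complete convex sets and $\varphi$ is lower semi-continuous on every line, then $\varphi$ is lower semi-continuous.

All we need to know about $\sigma$-pseudo-complete sets is that they include the convex $G_\delta$-sets [N, Proposition 2]. We ask how far this assumption can be relaxed. The companion sandwich theorem suggests two candidates. It has a version for Borel sets in separable spaces [N₁] and a version for weakly $K$-analytic sets [N₂].

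Our main result, obtained from Proposition 1 and Theorem 1 without additional axioms, stops (1) and (2) at the first Borel class that Noll's theorems do not cover.

(3) Suppose the density of $E$ has uncountable cofinality or is at least $\mathfrak c$. Then there is a sublinear $\varphi$ with $F_\sigma$ epigraph whose domain is a generating $F_\sigma$-cone, which is polyhedral on every finite-dimensional subspace, is nowhere lower semi-continuous, and has no linear support at all.

The sandwich theorem cannot fail in this way, since an absorbing difference always yields an algebraic separator [Z]. Theorem 2 shows that little room is left for improving (3).

(4) Statements (1) and (2) hold in every Fréchet space when $C,D$ are weakly $K$-analytic.

Hence the cone in (3) cannot be weakly $F_\sigma$ in a reflexive Banach space, and it cannot exist in a separable space. The point of (4) is the nonseparable case, and no priority is claimed for its separable special case. The only densities left undecided are those of countable cofinality strictly between $\aleph_0$ and $\mathfrak c$.

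The closest earlier examples come from Hamel bases. In an infinite-dimensional Fréchet space, the cone spanned by a Hamel basis is generating and has polyhedral finite-dimensional sections, but it is not closed [FS]. Such a basis is never analytic in the separable case, whereas certain nonseparable Hilbert spaces have closed discrete Hamel bases [BDHMP]. These cones, however, carry many positive linear functionals. Our construction uses a redundant, well-founded system of generators instead. It works at density $\aleph_1$ whatever the size of the continuum. The use of pairs to exclude discontinuous functionals is modelled on the classical pigeonhole arguments about the finite topology in uncountable dimension; see [KK].

Section 1 describes the spaces in which the construction works. Section 2 codes their vectors by linearly independent ones. Section 3 contains the example, and Section 4 the proof of (4).

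### *Notations and Preliminaries*

The topology of $E$ is given by seminorms $p_1\le p_2\le\cdots$. Cones are convex and contain $0$. A cone $K$ is *generating* if $K-K=E$. A cone in a finite-dimensional space is *polyhedral* if it is finitely generated or, equivalently, is a finite intersection of closed half-spaces. A sublinear function is polyhedral if its epigraph is.

For a seminorm $p$ and a subspace $Y$, let $\operatorname{dens}(Y,p)$ be the least infinite cardinal bounding the size of some $p$-dense subset of $Y$. Thus $\operatorname{dens}E=\sup_k\operatorname{dens}(E,p_k)$. Put $p_Y(x)=\inf_{y\in Y}p(x-y)$.

A well-ordered family $(e_\xi)$ is a *Riesz family over $Y$* if $p(e_\xi)=1$ and $e_\xi$ has $p$-distance at least $\frac12$ from $Y+\operatorname{lin}\{e_\eta:\eta<\xi\}$. Subfamilies of Riesz families are Riesz families. If $\aleph_0<\nu\le\operatorname{dens}(E,p_Y)$, then Riesz's lemma and transfinite recursion give such a family of cardinality $\nu$.

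Distinct members $e_1,\dots,e_N$ of a Riesz family satisfy

$$\max_i|c_i|\le3^N\,p_Y\Big(\sum_{i=1}^Nc_ie_i\Big).\tag{R}$$

To see this, list them in decreasing order and let $\delta=p_Y(\sum c_ie_i)$. Then
$$\tfrac12|c_i|\le p_Y\Big(\sum_{l\ge i}c_le_l\Big)\le\delta+\sum_{l<i}|c_l|,$$
and induction gives $\delta+\sum_{l\le i}|c_l|\le3^i\delta$.

## 1. *Exhaustible Spaces*

**Definition 1.** A Fréchet space is *exhaustible* if it is the union of a family of proper closed subspaces which is linearly ordered by inclusion.

Such a family has a cofinal subfamily $(Y_i)_{i<\lambda}$, increasing and indexed by a regular cardinal. By Baire's theorem $\lambda$ is uncountable. In particular, exhaustible spaces are nonseparable.

The next result is close to the work of Głodkowski and Koszmider on coverings by hyperplanes. The arguments for (i) and (ii), and the use of tightness in (iii), appear in [GK, Propositions 17 and 21, Lemmas 23 and 24]. For the final weight estimate compare [J].

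**Proposition 1.** *A Fréchet space $E$ is exhaustible in each of the following cases:*

(i) *$\operatorname{dens}E$ has uncountable cofinality;*

(ii) *$E$ has an uncountable fundamental biorthogonal system, as does every nonseparable reflexive Banach space;*

(iii) *$\operatorname{dens}E\ge\mathfrak c$.*

*Proof.* In case (i), enumerate a dense set in order type $\operatorname{dens}E$ and take the closed linear spans of its proper initial segments.

Suppose next that there are nonzero $f_\alpha\in E'$, $\alpha<\omega_1$, such that each $x$ satisfies $f_\alpha(x)=0$ for all large $\alpha$. Then the subspaces $\bigcap_{\beta\ge\alpha}\ker f_\beta$ show that $E$ is exhaustible. This settles (ii), where every vector has only countably many nonzero coefficients.

Consider (iii). As $\mathfrak c$ has uncountable cofinality, $\operatorname{dens}(E,p_k)\ge\mathfrak c$ for some $k$. Let $X$ be the Banach space associated with $p_k$. Under an operator with dense range, preimages of proper closed subspaces are proper and closed. So it suffices to show that some quotient of $X$ is exhaustible.

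Let $B$ be the dual unit ball with the weak\* topology. Recall that $B$ is countably tight if each point in the closure of a subset lies in the closure of a countable part of it. By the theorem of Juhász and Szentmiklóssy [JS], a compact Hausdorff space which is not countably tight contains a convergent one-to-one sequence of length $\omega_1$. If $f_\alpha\to f$ is such a sequence in $B$, we may assume that all $f_\alpha\ne f$. A convergent $\omega_1$-sequence of reals is eventually constant, so the functionals $f_\alpha-f$ show, as above, that $X$ is exhaustible.

Now let $B$ be countably tight. Choose a Riesz family $(e_\xi)_{\xi<\mathfrak c}$ in $X$ over $\{0\}$. Choose $f_\xi\in B$ with $f_\xi(e_\xi)\ge\frac12$ and $f_\xi(e_\eta)=0$ for $\eta<\xi$. For countable $a\subset\mathfrak c$, let $W_a$ be the weak\* closed span of $\{f_\xi:\xi\in a\}$, and let $W=\bigcup_aW_a$. By tightness $W\cap B$ is compact. By the Krein–Šmulian theorem, the subspace $W$ is weak\* closed, so it is the dual of $X/W_\perp$. The images of the $e_\xi$ in this quotient are $\frac12$-separated, so its density is at least $\mathfrak c$.

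On the other hand, $X/(W_a)_\perp$ injects into $\mathbb R^a$, so $W_a\cap B$ has weight at most $\mathfrak c$. There are $\mathfrak c$ sets $a$, and hence $W\cap B$ has a network of size at most $\mathfrak c$. Weight and network weight agree for compact Hausdorff spaces. Therefore $C(W\cap B)$ has density at most $\mathfrak c$, and so has its subspace $X/W_\perp$. Case (i) now applies to $X/W_\perp$. ∎

We need an exhaustion in which each step has room to code everything that precedes it.

**Lemma 1.** *Let $E$ be exhaustible. There are a continuous seminorm $p$, a limit ordinal $\lambda$, and increasing $p$-closed subspaces $(E_\alpha)_{\alpha<\lambda}$ with union $E$, with the following property. Each $E_{\alpha+1}$ contains a Riesz family over $E_\alpha$ which is a disjoint union of infinite sets $R_1,R_2,\dots$ satisfying*

$$|R_1|\le|R_2|\le\cdots,\qquad \sup_k|R_k|\ge\operatorname{dens}(E_\alpha,p),\qquad \sup p_k(R_k)<\infty\ \text{ for each }k.$$

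*If $E$ is a Banach space whose density has uncountable cofinality, then $p$ may be taken to be its norm.*

*Proof.* First suppose that $\kappa=\operatorname{dens}(E,p)$ has uncountable cofinality for some continuous seminorm $p$. Let $\{x_\alpha:\alpha<\kappa\}$ be $p$-dense, and put $\mu_\alpha=|\alpha|+\aleph_0$. We construct $E_\alpha$, $\alpha<\kappa$, with $\operatorname{dens}(E_\alpha,p)\le\mu_\alpha$. Start with $E_0=\ker p$, and take the $p$-closure of the union at limit ordinals.

Given $E_\alpha$, we have $\operatorname{dens}(E,p_{E_\alpha})=\kappa\ge\mu_\alpha^+$. Take a Riesz family over $E_\alpha$ of size $\mu_\alpha^+$ and split it into a sequence of parts of that size. The $k$th part has a subset $R_k$ of size $\mu_\alpha$ on which $p_k$ is bounded. Let $E_{\alpha+1}$ be the $p$-closed span of $E_\alpha$, $x_\alpha$, and these sets. The union of the $E_\alpha$ is $p$-dense, and it is $p$-closed because $\kappa$ has uncountable cofinality. Hence it is $E$.

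Now suppose that there is no such seminorm. Take an exhaustion $(Y_i)_{i<\lambda}$ with $\lambda$ regular and uncountable. Each $Y_i$ fails to be $p_l$-dense for some $l$. One $l$ serves for cofinally many $i$, hence for all. Replace the $Y_i$ by their $p_l$-closures. The cardinals $\operatorname{dens}(E,(p_l)_{Y_i})$ do not increase with $i$, so after discarding an initial segment we may assume that they all equal $\kappa$.

Put $p=(p_l)_{Y_0}$. Each $Y_i$ is $p$-closed, and
$$\operatorname{dens}(E,p_{Y_i})=\operatorname{dens}(E,p)=\kappa.$$
Every countable set lies in some $Y_i$, so $\kappa$ is uncountable. By our assumption it has countable cofinality. Write $\kappa=\sup\kappa_k$ with increasing regular uncountable cardinals $\kappa_k\neq\lambda$.

Fix $i$. In a Riesz family over $Y_i$ of size $\kappa$, choose disjoint parts of sizes $\kappa_k$. The $k$th part has a subset $R_k$ of size $\kappa_k$ on which $p_k$ is bounded and which lies in a single $Y_j$. For the last requirement, use the regularity of $\lambda$ if $\kappa_k<\lambda$, and that of $\kappa_k$ if $\kappa_k>\lambda$. All the $R_k$ then lie in some $Y_{j(i)}$ with $j(i)>i$. Define $i_0=0$ and $i_{\alpha+1}=j(i_\alpha)$, taking suprema at limits. The spaces $E_\alpha=Y_{i_\alpha}$, $\alpha<\lambda$, are as required. ∎

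## 2. *Independent Codes*

Fix the objects of Lemma 1. Let $X$ be the completion of the normed space $(E/\ker p,p)$ and let $T:E\to X$ be the canonical map. Put $X_\alpha=\overline{T(E_\alpha)}$, so that $\operatorname{dist}(Tx,X_\alpha)=p_{E_\alpha}(x)$.

For each $\alpha$, let $S_\alpha=\prod_{k\ge1}R_k$ be the product of the corresponding sets $R_k$, each with the discrete topology. We write $s|k=(s_1,\dots,s_k)$.

**Lemma 2.** *For each $\alpha$ there are continuous maps $\pi:S_\alpha\to X_\alpha$ and $d:S_\alpha\to T(E_{\alpha+1})$ with these properties:*

(i) *for every $x\in X_\alpha$, the fibre $\pi^{-1}(x)$ contains an uncountable compact set;*

(ii) *the vectors $d(s)$, $s\in S_\alpha$, are linearly independent modulo $X_\alpha$;*

(iii) *if $n,m$ are fixed, $a_{ij}\in[1/m,m]$, and $\sum_{i=1}^na_{ij}d(s^{ij})$ converges modulo $X_\alpha$ as $j\to\infty$, then the points $s^{ij}$ lie in a compact subset of $S_\alpha$.*

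*Proof.* Let $\mu=\sup|R_k|$. Choose $A_0$ dense in $X_\alpha$ and, for $j\ge1$, choose $A_j$ dense in its closed ball of radius $2^{-j}$, all of size at most $\mu$. Split the positive even integers into infinite sets $N_0,N_1,\dots$.

The set $A_j$ is covered by the ranges of suitable maps $R_k\to A_j$, $k\in N_j\setminus\{\min N_j\}$. Let the coordinate of $s$ with index $\min N_j$ select such a $k$, in such a way that every choice occurs, and apply the selected map to $s_k$. This defines a locally constant surjection $\pi_j:S_\alpha\to A_j$ depending only on the coordinates in $N_j$.

The series $\pi=\sum_j\pi_j$ converges uniformly. Successive approximation shows that $\pi$ maps onto $X_\alpha$. Since $\pi$ ignores the odd coordinates, every fibre contains a Cantor set. This proves (i).

For each $k$, choose a bijection $u\mapsto e_u$ from $R_1\times\cdots\times R_k$ onto $R_k$. Choose $\varepsilon_k>0$ with
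$$\varepsilon_k\sup p_k(R_k)\le2^{-k},\qquad\varepsilon_{k+1}\le3^{-k^2}\varepsilon_k.$$
The series $\sum_k\varepsilon_ke_{s|k}$ converges in the closed subspace $E_{\alpha+1}$, uniformly in $s$. Let $d(s)$ be its image under $T$.

Let $s^1,\dots,s^N\in S_\alpha$, not necessarily distinct, and let $|c_i|\le M$. In $\sum c_id(s^i)$, cut off each series after $k$ terms. The error has norm at most $2NM\varepsilon_{k+1}$, and at most $Nk$ members of the Riesz family remain. For each $u$ of length $k$, inequality (R) therefore gives

$$\Big|\sum_{i:\,s^i|k=u}c_i\Big|\le\frac{3^{Nk}}{\varepsilon_k}\operatorname{dist}\Big(\sum_ic_id(s^i),X_\alpha\Big)+2NM\,3^{Nk-k^2}.\tag{$*$}$$

The last term tends to $0$ as $k\to\infty$. If the $s^i$ are distinct and the distance is zero, taking $u=s^i|k$ and letting $k\to\infty$ gives $c_i=0$. This proves (ii).

For (iii), apply $(*)$ to the difference of the $j$th and $j'$th sums, with $N=2n$ and $M=m$. For each sufficiently large fixed $k$, the right side is less than $1/m$ once $j,j'$ are large. This forces
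$$\{s^{ij}|k:i\le n\}=\{s^{ij'}|k:i\le n\},$$
since a $u$ belonging to just one of these sets would make the left side at least $1/m$. Thus each coordinate takes only finitely many values on the points $s^{ij}$. ∎

## 3. *The Counterexample*

**Theorem 1.** *Let $E$ be an exhaustible Fréchet space. There is a sublinear function $\varphi:E\to\mathbb R\cup\{\infty\}$, with domain $K\neq E$, such that:*

(a) *$K$ is generating and $\varphi\le0$ on $K$;*

(b) *$K$ and $\operatorname{epi}\varphi$ are $F_\sigma$-sets, so that $\varphi$ is Borel measurable;*

(c) *$K\cap V$ and $\varphi|V$ are polyhedral for every finite-dimensional subspace $V$;*

(d) *no nonzero linear functional, continuous or not, is nonnegative on $K$;*

(e) *$\varphi$ has no affine minorant, continuous or not, and $\operatorname{epi}\varphi$ is dense in $E\times\mathbb R$. In particular, $\varphi$ is nowhere lower semi-continuous.*

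*If $E$ is a Banach space whose density has uncountable cofinality, we may also arrange that $K\cap-K=\{0\}$ and that all order intervals $K\cap(x-K)$, $x\in K$, are finite-dimensional polytopes.*

*Proof.* We keep the notation of Section 2. Let $I_\alpha=\{(s,s')\in S_\alpha^2:s\ne s'\}$, and let $I$ be the topological sum of the $I_\alpha$. For $t=(s,s')\in I_\alpha$ put

$$\Delta(t)=\min\{k:s_k\ne s'_k\},\qquad g(t)=d(s)+d(s')+\Delta(t)\,\pi(s).$$

The function $\Delta$ is locally constant, so $g:I\to X$ is continuous.

A *representation* of $x\in X$ is a finite sum $x=\sum a_ig(t_i)$ with all $a_i>0$. Repetitions and the empty sum are allowed. Its *mass* is $\sum a_i$, and its *$\alpha$-part* is the sum of the terms with $t_i\in I_\alpha$.

A nonempty $\alpha$-part lies in $X_{\alpha+1}$. Modulo $X_\alpha$ it is a positive combination of vectors $d(s)$, so by Lemma 2(ii) it lies outside $X_\alpha$. Call the largest $\alpha$ with a nonempty part the *height* of the representation. A representation of height $\alpha$ thus has its sum in $X_{\alpha+1}\setminus X_\alpha$. In particular, the height depends only on the sum, and $0$ has only the empty representation.

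We need two facts about representations.

**Lemma 3.** *For every finite-dimensional subspace $V\subset X$, only finitely many $t\in I$ occur in representations of vectors of $V$.*

*Proof of Lemma 3.* We prove by induction on $\gamma\le\lambda$, for all $V$ simultaneously, that this holds for representations of height less than $\gamma$. Vectors of distinct heights are linearly independent, so only finitely many heights occur in $V$. It therefore suffices to treat a single height $\alpha<\gamma$.

The finite-dimensional space $V\cap(X_\alpha+\operatorname{lin}d(S_\alpha))$ lies in $X_\alpha+\operatorname{lin}d(S')$ for some finite $S'\subset S_\alpha$. Consider a representation of height $\alpha$ of a vector of $V$. Its coefficients are positive and cannot cancel. By Lemma 2(ii), all indices in its $\alpha$-part belong to the finite set $J=I_\alpha\cap(S'\times S')$.

The remaining terms, if any, form a representation of height less than $\alpha$ of a vector in $V+\operatorname{lin}g(J)$. This space is finite-dimensional and does not depend on the representation. The induction hypothesis for $\alpha$ applies to it. ∎

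Call a representation *$m$-bounded* if it has at most $m$ terms, all $a_i\in[1/m,m]$, all $\Delta(t_i)\le m$, and each nonempty $\alpha$-part has distance at least $1/m$ from $X_\alpha$. Every representation is $m$-bounded for some $m\in\mathbb N$.

**Lemma 4.** *Let $x_j\to x$ in $X$, and let each $x_j$ have an $m$-bounded representation of mass $r_j$. Then $x$ has an $m$-bounded representation whose mass is a cluster point of $(r_j)$.*

*Proof of Lemma 4.* We may assume that all the representations have the same number $n$ of terms. It suffices to show that, after reordering terms and passing to a subsequence, the coefficients converge and the indices converge in $I$. The conditions defining $m$-boundedness then pass to the limit. We use induction on $n$, the case $n=0$ being trivial.

Let $\alpha_j$ be the height of $x_j$. If $\alpha_j<\alpha_{j'}$, then $x_j\in X_{\alpha_{j'}}$, and so $\|x_j-x_{j'}\|\ge1/m$. Hence the heights are eventually equal to some $\alpha$. We may assume that the number of terms in the $\alpha$-part is constant too.

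Modulo $X_\alpha$, the vectors $x_j$ are now sums of the kind considered in Lemma 2(iii). Along a subsequence, the coefficients of the $\alpha$-parts converge and their indices converge in $S_\alpha^2$. The limits belong to $I_\alpha$ because $\Delta\le m$. Subtracting the $\alpha$-parts leaves a convergent sequence with $m$-bounded representations of fewer terms. ∎

We return to the theorem. Let $K_0\subset X$ be the cone generated by $g(I)$. Let $L\subset X\times\mathbb R$ be the cone generated by $(0,1)$ and the vectors $(g(t),-1)$. Thus $(x,r)\in L$ exactly when $x$ has a representation of mass at least $-r$.

By Lemma 4, restricting to $m$-bounded representations gives closed subsets of $K_0$ and $L$. So both cones are $F_\sigma$-sets.

Given a finite-dimensional subspace $V\subset X$, let $J$ be the finite set of indices from Lemma 3. Then $K_0\cap V$ and $L\cap(V\times\mathbb R)$ do not change when $I$ is replaced by $J$. Hence they are polyhedral. For $x\in K_0\cap V$, the polyhedron

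$$P_x=\Big\{a\in\mathbb R_+^J:\sum_{t\in J}a_tg(t)=x\Big\}$$

has trivial recession cone, because $0$ has only the empty representation. It is therefore compact, and $x$ has a representation of greatest mass.

Let $-\psi(x)$ be this greatest mass, and put $\psi=\infty$ off $K_0$. Then $\psi(0)=0$ and $\operatorname{epi}\psi=L$, so $\psi$ is sublinear. Define

$$\varphi=\psi\circ T,\qquad K=T^{-1}(K_0).$$

Statements (b) and (c) follow, and $\varphi\le0$ on $K$.

Note that $g(s,s')\in T(E)$ whenever $\pi(s)\in T(E)$. Given $x\in E_\alpha$, choose distinct $s,s'\in S_\alpha$ with $\pi(s)=Tx$ and $\pi(s')=0$. Both $g(s,s')$ and $g(s',s)$ lie in $K_0\cap T(E)=T(K)$, and
$$g(s,s')-g(s',s)=\Delta(s,s')\,Tx.$$
Since $\ker T\subset K$, we obtain $x\in K-K$. This proves (a). Moreover, any $y$ with $Ty=g(s,s')$ satisfies $\varphi(y)\le-1$ and $-y\notin K$. So $\varphi$ is unbounded below and $K\neq E$.

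For (d), let $f$ be linear and nonnegative on $K$. It vanishes on $\ker T$, so $f=f_0\circ T$ for a linear functional $f_0$ on $T(E)$. Fix $x\in E_\alpha$ and an uncountable compact subset of $\pi^{-1}(Tx)\subset S_\alpha$. For some $M$, infinitely many points $s$ of this compact set satisfy $f_0(d(s))\le M$. By compactness, they include distinct $s,s'$ with $\Delta(s,s')$ arbitrarily large. For such pairs,
$$0\le f_0(g(s,s'))\le2M+\Delta(s,s')f(x).$$
Thus $f(x)\ge0$. As $x$ was arbitrary, $f=0$.

For (e), let $h\le\varphi$ be affine. Its linear part is bounded above on the cone $K$, hence nonpositive there, and so vanishes by (d). But $\varphi$ has no constant minorant, so $h$ cannot exist.

If $\operatorname{epi}\varphi$ were not dense, some nonzero functional $(x,r)\mapsto f(x)+cr$ would be nonnegative on it. Since $K\times\{0\}\subset\operatorname{epi}\varphi$, (d) gives $f=0$. As $r$ takes both signs on the epigraph, $c=0$ as well, a contradiction.

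Finally, in the Banach space case of the statement we may take $X=E$ and $T$ the identity. Then $K\cap-K=\{0\}$, since $0$ has only the empty representation. If $y\in K\cap(x-K)$, representations of $y$ and $x-y$ combine to one of $x$. So $K\cap(x-K)$ is the image of the polytope $\{(a,b):a\in P_x,\ 0\le b\le a\}$ under the linear map $(a,b)\mapsto\sum b_tg(t)$. ∎

*Remarks.* (1) Condition (H) holds with $C=D=K$ and the majorant $0$. Hence none of Theorem 3(i), Theorem 3(ii), and Theorem 4 of [N] extends to $F_\sigma$-cones. By those theorems, $K$ cannot be made a $G_\delta$-set.

(2) The indicator function of $K$ is already a counterexample for lower semi-continuity. Indeed, $K$ is a dense proper cone whose finite-dimensional sections are closed.

(3) No example can be lower semi-continuous on all subspaces of countable dimension, since a convergent sequence and its limit lie in such a subspace.

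## 4. *Weakly K-Analytic Sets*

A set-valued map into a Fréchet space is *weakly usco* if its values are nonempty and weakly compact and it is upper semi-continuous for the weak topology. A nonempty set is *weakly $K$-analytic* if it is the image of $\mathbb N^{\mathbb N}$ under such a map.

This class contains the nonempty Borel subsets of separable Fréchet spaces and the nonempty weak $F_\sigma$-subsets of reflexive Banach spaces. It is closed under finite products. Its members arise from weakly closed sets by the Souslin operation, so they have the Baire property in the original topology; see [RJ].

We use Srivatsa's selection theorem [S]: a weakly upper semi-continuous map with nonempty values, from a metric space into a Banach space, has a selector which is a pointwise norm limit of continuous maps. On a completely metrizable domain, such a selector is continuous at the points of a dense $G_\delta$-set.

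**Lemma 5.** *Let $C,D\subset E$ be weakly $K$-analytic, with $C-D$ nonmeagre. There are a nonempty open set $U\subset E$, a dense $G_\delta$-subset $G$ of $U$, and a continuous map $c:G\to C$ with $c(x)-x\in D$ for all $x\in G$.*

*Proof.* Write $C\times D=\Phi(\mathbb N^{\mathbb N})$ with $\Phi$ weakly usco, and let $Q(y,z)=y-z$. For $x\in C-D$, the set $\{\tau:x\in Q\Phi(\tau)\}$ is nonempty and closed. Let $\tau(x)$ be its lexicographically least element.

The images under $Q\Phi$ of the basic clopen sets of $\mathbb N^{\mathbb N}$ have the Baire property. Hence $x\mapsto\tau(x)$ has the Baire property, and $C-D$ is residual in a nonempty open set $U$. So this map is defined and continuous on a dense $G_\delta$-subset $G_0$ of $U$.

Intersecting a weakly usco map with a map whose graph is closed (for the weak topology in the range) gives a weakly usco map, provided the values stay nonempty. Thus $\Psi_0(x)=\Phi(\tau(x))\cap Q^{-1}(x)$ is weakly usco on $G_0$.

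Let $T_k$, $k\ge1$, be the canonical maps from $E\times E$ to the Banach spaces associated with a defining sequence of seminorms. Inductively, choose a selector $f_k$ of $T_k\Psi_{k-1}$ which is continuous on a dense $G_\delta$-set $G_k\subset G_{k-1}$. Put
$$\Psi_k(x)=\Psi_{k-1}(x)\cap T_k^{-1}(f_k(x)),\qquad x\in G_k.$$
For $x\in G=\bigcap G_k$, compactness gives a point $z(x)\in\bigcap\Psi_k(x)$. Each $T_kz=f_k$ is continuous on $G$, so $z$ is continuous. Let $c$ be its first coordinate. ∎

The next proof solves an infinite system of equations by successive corrections, in the manner of the abstract Mittag-Leffler theorem.

**Lemma 6.** *Let $A\subset E$ be convex, and let $G$ be a dense $G_\delta$-subset of a nonempty open set $U$. Suppose $c:G\to A$ is continuous and $c(x)-x\in A$ for all $x\in G$. Then for every null sequence $(z_k)$ there is $u\in A$ such that $u-z_k\in A$ for infinitely many $k$.*

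*Proof.* Give $P=G\times G$ a compatible complete metric, and put
$$q(x,y)=\tfrac12(x-y),\qquad h(x,y)=\tfrac12\big(c(x)+c(y)-y\big).$$
Both $h$ and $h-q$ map $P$ continuously into $A$. The map $q:P\to E$ is open. Indeed, if $U_1,U_2\subset U$ are open and $z\in U_1-U_2$, then $U_1\cap(z+U_2)$ meets $G\cap(z+G)$ by Baire's theorem.

Fix $v_*\in P$ with $q(v_*)=0$, and put $b=h(v_*)$. Passing to a subsequence, assume that $kz_k\to0$. By openness there are $r_k\to v_*$ with $q(r_k)=3kz_k$ for all $k\ge k_0$. Then $w_k=h(r_k)-b\to0$. We shall find $k_0<k_1<k_2<\cdots$ and $v_n\in P$ satisfying

$$q(v_n)=w_{k_n}+h(v_{n+1})-b\qquad(n\ge1).\tag{$**$}$$

Finite solutions are stable in the following sense. Suppose $(v_1,\dots,v_{N+1})$ solves the first $N$ equations, and let $\varepsilon>0$. Then every $v'$ sufficiently near $v_{N+1}$ is the last entry of a solution of the same equations whose entries are within $\varepsilon$ of the given ones. This is trivial for $N=0$. For the induction step, let $O$ be a neighbourhood of $v_N$ that works for the first $N-1$ equations. If $v'$ is near $v_{N+1}$, then $w_{k_N}+h(v')-b$ is near $q(v_N)$ and hence lies in $q(O)$, as needed.

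Start with the one-term list $(v_*)$. Suppose we have a solution of the first $N$ equations ending in $v_*$. Let $O$ be a neighbourhood of $v_*$ given by stability for $\varepsilon=2^{-N}$. Choose $k_{N+1}>k_N$ and $v'\in O$ with $q(v')=w_{k_{N+1}}$. Replace the solution by a nearby one ending in $v'$, and append $v_*$. This solves the first $N+1$ equations. As $N\to\infty$, each entry forms a Cauchy sequence, and the limits satisfy $(**)$.

Preorder $E\times\mathbb R$ by the cone $\mathbb R_+(A\times\{1\})$, and identify $E$ with $E\times\{0\}$. Put $H(v)=(h(v),1)$ and $B=H(v_*)$. Then $H(v)\ge0$ and $H(v)\ge q(v)$. In particular, $w_k\ge-B$ and $w_k\ge3kz_k-B$ for $k\ge k_0$. By $(**)$,
$$H(v_n)\ge w_{k_n}+H(v_{n+1})-B.$$
Adding these inequalities gives
$$H(v_1)\ge\sum_{j\le n}w_{k_j}-nB\ge3k_nz_{k_n}-2nB.$$
Since $k_n\ge n$, it follows that $H(v_1)+2B\ge3z_{k_n}$ for all $n$. So $u=\frac13(h(v_1)+2b)$ is as required. ∎

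**Theorem 2.** *Let $E$ be a Fréchet space, and let the convex function $\varphi:E\to\mathbb R\cup\{\infty\}$ satisfy* (H) *with weakly $K$-analytic sets $C,D\subset D(\varphi)$. Then $\varphi$ has a continuous affine minorant, which may be taken linear if $\varphi$ is sublinear. If $\varphi$ is lower semi-continuous on every line, then it is lower semi-continuous.*

*Proof.* The absorbing set $C-D$ is nonmeagre, so Lemma 5 applies. The majorants of $\varphi$, evaluated at $c(x)$ and $c(x)-x$, are Borel functions of $x\in G$. For some $M$, both are at most $M$ on a nonmeagre Borel set. After shrinking $U$ and $G$, the hypotheses of Lemma 6 therefore hold for $A=\{\varphi\le M\}$.

Let $\bar\varphi$ be the lower semi-continuous hull of $\varphi$, and suppose $\bar\varphi(x)<\infty$. Choose $x_k\in D(\varphi)$ with $x_k\to x$ and $\varphi(x_k)\to\bar\varphi(x)$. Choose positive $m_k\to\infty$ with $z_k=m_k(x_k-x)\to0$. Take $u$ from Lemma 6, and put $t_k=1/(m_k+1)$. Then
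$$x+t_k(u-x)=(1-t_k)x_k+t_k(u-z_k),$$
so for infinitely many $k$,
$$\varphi(x+t_k(u-x))\le(1-t_k)\varphi(x_k)+t_kM.$$

The right side tends to $\bar\varphi(x)$. A convex function with values in $\mathbb R\cup\{\infty\}$ is bounded below on a segment, so $\bar\varphi(x)>-\infty$. Thus $\bar\varphi$ is proper, convex, and lower semi-continuous, and it has a continuous affine minorant. If $\varphi$ is sublinear, the linear part of this minorant also lies below $\varphi$.

If $\varphi$ is lower semi-continuous on lines, the same inequality gives $\varphi(x)\le\bar\varphi(x)$. Hence $\varphi=\bar\varphi$. ∎

**Corollary 1.** *Let $E$ be a Fréchet space whose density is not a cardinal of countable cofinality strictly between $\aleph_0$ and $\mathfrak c$. (This is no restriction if $\mathfrak c<\aleph_\omega$.) The following are equivalent:*

(i) *$E$ is separable;*

(ii) *every Borel sublinear function $E\to\mathbb R\cup\{\infty\}$ with generating domain has a continuous linear support;*

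(iii) *every such function has a linear support;*

(iv) *every such function which is lower semi-continuous on lines is lower semi-continuous.*

*Proof.* If $E$ is separable, apply Theorem 2 with $C=D=D(\varphi)$. Otherwise $E$ is exhaustible by Proposition 1, and the function of Theorem 1 violates (ii), (iii), and (iv). ∎

*Remark.* We have not been able to remove the restriction on the density. It would suffice to show that every nonseparable Banach space is exhaustible. This would follow from a positive answer to [GK, Question 34], which asks whether every such space has a quotient of density $\aleph_1$.
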